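# Rounding on Lattice Polytopes: Regular Grids and the Determinants of Faces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P\subset\mathbb R^m$ be a polytope with vertices in a lattice $L$, and let $2\le p\le\infty$. We show that every point of $P$ can be rounded to the regular grid $P\cap\frac1rL$, without leaving the smallest face that contains it, with $\ell^p$-error $O(\delta\log^4(2m)/r)$. Here $\delta$ is the largest volume ratio between the lattice of a face and the unit ball in the directions of that face. For $r\ge\dim P$, the worst-case error of such rounding is at least $\delta/r$, so it is determined up to logarithmic factors for each polytope. For integral polyhedra whose integer constraint matrix has all subdeterminants at most $\Delta$ in absolute value, the proximity bound $m\Delta$ of Cook, Gerards, Schrijver and Tardos improves to $O(\Delta\log^4(2m))$. For $r\ge\dim P$, we also determine up to logarithmic factors the worst-case error of grid search for objectives with Lipschitz gradient in the Euclidean norm.

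**Keywords** Rounding · regular grid · lattice polytope · maximin distance · proximity · discrepancy

## 1 Introduction

### 1.1 Motivations and Paper Organization

Grid search in global optimization and the rounding of continuous relaxations both depend on how far a point of a polytope can be from the nearest feasible grid point. If the polytope $P\subset\mathbb R^m$ has its vertices in a lattice $L$, its regular grid with denominator $r$ is $P_r=P\cap\frac1rL$. The maximin distance and its face-preserving version are

$$A_p(P,r)=\max_{x\in P}\min_{z\in P_r}\|x-z\|_p,\qquad \hat A_p(P,r)=\max_{F\text{ face of }P}A_p(F,r).$$

The second quantity requires constraints that are active at $x$ to remain active after rounding.

Bomze, Gollowitzer and Yıldırım [4] computed the maximin distance of the standard simplex for $p\in\{1,2,\infty\}$, using a rounding rule that preserves faces. For $p=\infty$ they found $(1-\frac1m)/r$, whereas the general theorem of Cook, Gerards, Schrijver and Tardos [6] gives $m/r$. We ask what governs the distance on an arbitrary lattice polytope.

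Volume gives one obstruction. For a face $F$, let $V_F$ be the linear span of $F-F$ and put $L_F=L\cap V_F$. With $B_p$ the unit ball of the $\ell^p$-norm, define

$$\delta_p(P)=\max_{F:\ d=\dim F\ge1}\left(\frac{\det L_F}{\operatorname{vol}_d(B_p\cap V_F)}\right)^{1/d}.$$

Our main result is that, for $2\le p\le\infty$, this is the only obstruction up to logarithmic factors:

$$\frac{\delta_p(P)}r\le\hat A_p(P,r)\le c_p(m)\frac{\delta_p(P)}r,\qquad c_p(m)=C\min\{p,\log_2(2m)\}\log_2^3(2m).\tag{1}$$

Here $C$ is an absolute constant. The upper bound holds for every $r\ge1$, and hence also bounds $A_p(P,r)$. The lower bound holds for $r\ge\dim P$. The size of $P$, its number of facets and its angles do not enter the factor $c_p(m)$. The upper bound follows from a local theorem for rational polytopes, whose vertices need not be lattice points.

Earlier work covers two extreme situations. The first is a parallelepiped spanned by a lattice basis, where rounding is the linear discrepancy problem. The determinant bound of Lovász, Spencer and Vesztergombi [13] for hereditary discrepancy is tight up to logarithmic factors, as shown by Matoušek [15]. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7] proved tightness of the volume bound. Their theorem is the closest predecessor of (1), and for such parallelepipeds it is stronger: it loses one logarithm and allows every norm. Discrepancy methods also apply to matroid polytopes [3]. In these settings one rounds to a vertex, whereas all vertices of a general lattice polytope may be far from the given point.

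The second situation is rounding to a whole lattice. Volumetric estimates of the covering radius go back to Kannan and Lovász [11]; see [17, 18] and the recent papers [12, 19]. They do not directly give (1), because the intersection of $P$ with a ball may have no interior lattice point. One has to find a suitable face, and the lattice $L_F$ can become much coarser on passing to a smaller face.

We choose the face by minimizing a potential. Three ideas come from earlier work: the canonical filtration of a lattice [10], as used in [17, 18]; walks that stick to the faces they hit [14]; and increasing coordinate weights, as in online load balancing [2]. Apart from textbook facts, the only external result used is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [17].

Section 2 bounds the lattice spacings along a flag of faces. Section 3 measures the coarse directions of a face lattice and gives a covering criterion. Section 4 proves the local rounding theorem, and Section 5 deduces (1). Section 6 treats integer optimization and grid search.

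### 1.2 Notation

We write $[a:b]=\{a,\dots,b\}$ and $s_+=\max\{s,0\}$. Faces are nonempty and include $P$ itself, and $F(x)$ is the smallest face containing $x$. We call $P$ *rational* if $L_F$ spans $V_F$ for every face $F$. The definition of $\delta_p$ applies to such polytopes, with $\delta_p=0$ for a point. It is unchanged if $P$ is translated or dilated, and $\delta_p(F)\le\delta_p(P)$ for each face $F$.

We use several inner products on $\mathbb R^m$. Lengths $|\cdot|$, determinants and orthogonal projections refer to the one currently specified. The ratio defining $\delta_p$ does not depend on this choice. The zero lattice has determinant one.

The dual lattice $L_F^*$ consists of the linear functionals on $V_F$ that are integral on $L_F$. An inner product identifies them with vectors of $V_F$, and restriction to a subspace then becomes orthogonal projection.

## 2 Heights along a Flag of Faces

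Let $P$ be rational and fix an inner product. If $G$ is a facet of a face $F$, we call

$$h(F,G)=\frac{\det L_F}{\det L_G}=\min\{\operatorname{dist}(v,V_G):v\in L_F\setminus V_G\}$$

its *height*. The second expression shows that heights do not decrease when the Euclidean norm increases. A *flag* of $F$ is a sequence of faces $F_0\subset\dots\subset F_d=F$ with $\dim F_s=s$.

**Lemma 1** *Suppose that $|y|\le\|y\|_p$ for all $y$. Then the heights $h_s=h(F_s,F_{s-1})$ of any flag satisfy*

$$\sum_sh_s^2\le18(1+\ln m)\,\delta_p(P)^2.$$

*Proof* Given indices $1\le s_1<\dots<s_j$, we construct faces $G_a\subseteq F_{s_a}$ of dimension $a$, starting from $G_0=F_0$. The face $G_{a-1}$ lies in $F_{s_a-1}$. The faces of $F_{s_a}$ that have $G_{a-1}$ as a facet affinely span $F_{s_a}$, so one of them is not contained in $F_{s_a-1}$. Call it $G_a$.

Every $v\in L_{G_a}\setminus V_{G_{a-1}}$ belongs to $L_{F_{s_a}}\setminus V_{F_{s_a-1}}$. Hence

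$$\operatorname{dist}(v,V_{G_{a-1}})\ge\operatorname{dist}(v,V_{F_{s_a-1}})\ge h_{s_a}.$$

The Euclidean unit ball contains $B_p$, and its $j$-dimensional central sections have volume at most $(2\pi e/j)^{j/2}$. Therefore

$$h_{s_1}\cdots h_{s_j}\le\det L_{G_j}\le\delta_p(P)^j(2\pi e/j)^{j/2}.$$

Choosing the $j$ largest heights shows that the $j$-th largest has square at most $18\delta_p(P)^2/j$. Now sum over $j$. $\square$

## 3 Coarse Directions of a Face Lattice

Fix an integer $q\ge1$ and positive scales $\rho_1,\dots,\rho_{q+1}$ with $\rho_{i+1}=\rho_i/2$. A *chain* for $F$ is a sequence $\Lambda_1\subseteq\dots\subseteq\Lambda_q$ of sublattices of $L_F^*$. Its *score* is

$$-2\sum_{i=1}^q\rho_i^2\ln\left(\rho_i^{\operatorname{rank}\Lambda_i}\det\Lambda_i\right).$$

Let $N(F)$ be the largest score. It is attained, since only finitely many sublattices have determinant below a given bound. The zero chain gives $N(F)\ge0$, and $N(F)=0$ for a vertex.

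For an optimal chain, put $\Lambda_{q+1}=L_F^*$ and $W_i=\operatorname{span}\Lambda_i$. Let $\Pi_i$ be the orthogonal projection of $V_F$ onto $W_i$. Optimality implies $\Lambda_i=L_F^*\cap W_i$. Informally, $W_i$ collects the directions in which $L_F$ has spacing at least $\rho_i$.

We need to compare $F$ with a face $G\subseteq F$ carrying a larger Euclidean norm $|\cdot|'\ge|\cdot|$. Define $\Gamma:V_F\to V_G$ by

$$\langle\Gamma a,b\rangle'=\langle a,b\rangle\qquad\text{for all }b\in V_G.\tag{2}$$

As an operator on $V_F$, it is self-adjoint for $\langle\cdot,\cdot\rangle$. The number $\langle a,\Gamma a\rangle=(|\Gamma a|')^2$ is the squared norm of the functional $\langle a,\cdot\rangle$ on $(V_G,|\cdot|')$. In particular, $0\preceq\Gamma\preceq I$.

**Lemma 2** *Descend from $F$ to $G$ by passing repeatedly to a facet, and let $h_s$ be the heights of these steps for $|\cdot|$. If $N'$ denotes the largest score for $|\cdot|'$, then*

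$$N'(G)\ge N(F)+\sum_{i=1}^q\rho_i^2\operatorname{tr}\bigl(\Pi_i(I-\Gamma)\bigr)-4\sum_sh_s^2.$$

*Proof* We restrict an optimal chain one facet at a time, and change the norm at the end. Fix $i$, write $\rho=\rho_i$, and follow both $\Lambda_i$ and an orthonormal basis $(w_a)$ of $W_i$ through these operations.

At each stage, let $\Lambda$ be the restricted lattice and $\Pi$ the projection onto its span. Put

$$\xi=-2\ln(\rho^{\operatorname{rank}\Lambda}\det\Lambda),\qquad \Omega=\sum_aw_a\otimes w_a.$$

All operations are contractions on functionals, so $0\preceq\Omega\preceq\Pi$. The trace of $\Omega$ is initially $\operatorname{tr}\Pi_i$ and finally $\operatorname{tr}(\Pi_i\Gamma)$.

Consider a facet step with unit normal $\nu$ and height $h$. It decreases $\operatorname{tr}\Omega$ by $\langle\nu,\Omega\nu\rangle\le|\Pi\nu|^2\le1$. There are two cases.

If $\nu\notin\operatorname{span}\Lambda$, the rank is unchanged and $\xi$ increases by $-\ln(1-|\Pi\nu|^2)\ge|\Pi\nu|^2$. Thus $\xi+\operatorname{tr}\Omega$ does not decrease.

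If $\nu\in\operatorname{span}\Lambda$, then $\Lambda\cap\mathbb R\nu$ is generated by a nonzero integer multiple of the primitive dual vector $\nu/h$. The rank drops by one and the new determinant is at most $h\det\Lambda$. Thus $\xi+\operatorname{tr}\Omega$ decreases by at most $(1+\ln(h^2/\rho^2))_+$.

The final change of norm replaces the dual quadratic form on $\operatorname{span}\Lambda$ by $\langle w,Dw\rangle$, with $0\prec D\preceq I$. It increases $\xi$ by

$$-\ln\det D\ge\operatorname{tr}(I-D)\ge\operatorname{tr}\bigl(\Omega(I-D)\bigr),$$

and the last expression is the decrease of $\operatorname{tr}\Omega$.

Multiply these estimates by $\rho_i^2$ and sum over $i$. For a step of height $h$, put $v_i=\rho_i/(\sqrt e\,h)$. Since $v\ln(1/v)\le1/e$, the total loss in that step is at most

$$2eh^2\sum_{i:\,v_i\le1}v_i^2\ln(1/v_i)\le2h^2\sum_{i:\,v_i\le1}v_i\le4h^2.$$

The restricted chain is a chain for $G$, so the assertion follows. $\square$

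Put $t=10(\ln m+2)$. The reverse Minkowski theorem [17] states the following. If a Euclidean lattice $\Lambda$ has rank at most $m$ and all its sublattices have determinant at least one, then

$$\sum_{w\in\Lambda}\exp(-\pi t^2|w|^2)\le\tfrac32.\tag{3}$$

It yields a covering criterion in terms of the projections $\Pi_i$.

**Lemma 3** *Suppose that an optimal chain for $F$ has $\Lambda_1=\{0\}$. Let $K_0\subset V_F$ be compact and convex, and put $\eta_i=8qt\rho_i$. Assume that for each $i\in[2:q+1]$, a centered Gaussian vector in $W_i$ with covariance $\eta_i^2I$ lies in $2\Pi_iK_0$ with probability at least $0.98$. Then $K_0+L_F=V_F$.*

*Proof* Orthogonal complements are taken in $V_F$. Fix $i\in[1:q]$ and let $E=W_{i+1}\cap W_i^\perp$. Let $M$ be the projection of $L_F\cap W_i^\perp$ onto $E$. Its dual $M^*$ is the projection of $\Lambda_{i+1}$ onto $E$.

A sublattice $M'\subseteq M^*$ of rank $j$ has a preimage between $\Lambda_i$ and $\Lambda_{i+1}$, with determinant $\det\Lambda_i\det M'$. Substituting this preimage for $\Lambda_i$ cannot improve the score. Hence $\det M'\ge\rho_i^{-j}$, and (3) applies to $\rho_iM^*$.

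Let $\gamma$ be the centered Gaussian measure on $E$ with covariance $t^2\rho_i^2I$. By Poisson summation and (3), its image on $E/M$ has density at most $3/2$ with respect to the uniform probability measure.

The symmetric convex set

$$D=\frac1{2q}\bigl(\Pi_{i+1}K_0\cap(-\Pi_{i+1}K_0)\bigr)$$

has measure at least $0.96$ for the Gaussian on $W_{i+1}$ with covariance $t^2\rho_i^2I$, because $\eta_{i+1}=4qt\rho_i$. The function $a\mapsto\gamma((D-a)\cap E)$ on $W_i$ is even and log-concave. It is therefore largest at zero, which gives $\gamma(D\cap E)\ge0.96$.

The image of $D\cap E$ thus occupies more than half of $E/M$, and its sum with itself is all of $E/M$. Consequently $E\subseteq M+\frac1q\Pi_{i+1}K_0$, that is,

$$W_i^\perp\subseteq L_F+\tfrac1qK_0+W_{i+1}^\perp.$$

Combine these $q$ inclusions, using $W_1^\perp=V_F$, $W_{q+1}^\perp=\{0\}$ and the convexity of $K_0$. $\square$

## 4 The Rounding Theorem

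Near any point of a rational polytope, some face has room for every residue class of its own lattice.

**Theorem 1** *Let $2\le p\le\infty$, let $P\subset\mathbb R^m$ be a rational polytope, and let $R\ge c_p(m)\delta_p(P)$. For every $x\in P$ there is a face $F$ such that*

$$\bigl(F\cap(x+RB_p)\bigr)+L_F=\operatorname{aff}F.$$

*In particular, if $\operatorname{aff}F$ contains a point of $L$, then so does $F\cap(x+RB_p)$.*

The proof occupies this section. We may assume $\dim P\ge1$ and, after translating $P$, that $x=0$. Until the last paragraph, $p$ is finite.

### 4.1 Choice of the Face

Set

$$\varepsilon=\tfrac1{300},\qquad k_*=\lceil\log_2(m/\varepsilon)\rceil,\qquad J=\lceil\ln(100m)\rceil,\qquad\theta=1-2^{-1/p}\ge\tfrac1{2p}.$$

Let $q$ be the least integer with $4^q\ge8m(1+k_*)$, and put

$$\sigma=8eqt\sqrt J,\qquad\beta=\varepsilon\theta^2/\sigma^2,\qquad\rho_i^2=4^{2-i}\beta.$$

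Rescale $P$ and $L$ together so that

$$144(1+\ln m)\,\delta_p(P)^2=\beta.\tag{4}$$

Since $q$, $t$ and $J$ are $O(\log(2m))$, this gives $1/\delta_p(P)=O(p\log^3(2m))$. We will prove the covering property with radius one.

To a *level vector* $k\in\{0,1,2,\dots\}^m$ we attach the numbers $u_j=u_j(k)$ and the inner product

$$u_j=(2^{k_j}\varepsilon/m)^{1/p},\qquad\langle a,b\rangle_k=\sum_ju_j^{p-2}a_jb_j.$$

The norm $|\cdot|_k$ is nondecreasing in $k$, because $p\ge2$. We call $k$ *admissible* if $\|u\|_p\le1$. In that case $k_j\le k_*$ for all $j$, and $|y|_k\le\|y\|_p$ by Hölder's inequality.

A *state* is a triple $(F,y,k)$, where $F$ is a face, $y\in F$, and $|y_j|\le u_j$ for all $j$. Its *cost* is

$$U(y,k)=\sum_ju_j^{p-2}\Bigl[\bigl(|y_j|-(1-\theta)u_j\bigr)_+^2+\theta^2u_j^2\Bigr].$$

Clearly,

$$U(y,k)\ge\theta^2\|u\|_p^p\ge\theta^2\|y\|_p^p.\tag{5}$$

If $|y_j|=u_j$, raising $k_j$ by one leaves the cost unchanged: the $j$-th term equals $2\theta^2u_j^p$, with the old $u_j$, both before and after.

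For admissible $k$, let $N(F,k)$ be the largest score for $|\cdot|_k$. Let $H(F,k)$ be the largest sum of squared heights over all flags of $F$ and all norms $|\cdot|_{k'}$ with $k'\ge k$ admissible. Define

$$\Psi(F,k)=4H(F,k)-N(F,k)+\rho_{q+1}^2\Bigl(\dim F+\sum_j(k_*-k_j)\Bigr).$$

By Lemma 1, (4) and the choice of $q$, we have $\Psi(F,k)\le\beta$.

Fix an optimal chain for $(F,k)$. For a face $G\subseteq F$ and $k'\ge k$, let $\Gamma$ be the operator (2) for the norms $|\cdot|_k$ and $|\cdot|_{k'}$. We claim that, for admissible $k'$,

$$\Psi(F,k)-\Psi(G,k')\ge\sum_{i=1}^{q+1}\rho_i^2\operatorname{tr}\bigl(\Pi_i(I-\Gamma)\bigr).\tag{6}$$

Let $h_s$ be the heights of a descent from $F$ to $G$ for $|\cdot|_k$. Extending a flag of $G$ by this descent and using monotonicity of heights gives $H(F,k)\ge H(G,k')+\sum_sh_s^2$. Lemma 2 then accounts for the terms $i\le q$. For the last term, note that $\Gamma a=a$ whenever $a\in V_G$ vanishes in all coordinates with $k_j'>k_j$. Hence

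$$\operatorname{tr}(I-\Gamma)\le\operatorname{rank}(I-\Gamma)\le\dim F-\dim G+\sum_j(k_j'-k_j),$$

which proves (6). Taking $k'=k$ and a vertex for $G$, so that $\Gamma=0$ and $\Psi(G,k)\ge0$, we obtain

$$0\le\sum_{i=1}^{q+1}\rho_i^2\dim W_i\le\Psi(F,k)\le\beta.\tag{7}$$

Since $\rho_1^2=4\beta$, it follows that $\Lambda_1=\{0\}$.

Now choose a state $(F,y^0,k)$ that minimizes $U+\sigma^2\Psi$ among the states with admissible level vector. It exists by compactness. From here on, this state, its optimal chain and the inner product $\langle\cdot,\cdot\rangle_k$ are fixed. Write $U^0=U(y^0,k)$.

**Lemma 4** *We have $U^0\le2\varepsilon\theta^2$. Every state $(G,y,k')$ with $G\subseteq F$ and $k'\ge k$, admissible or not, satisfies*

$$\sigma^2\rho_i^2\operatorname{tr}\bigl(\Pi_i(I-\Gamma)\bigr)\le U(y,k')-U^0\qquad\text{for all }i\in[1:q+1].$$

*Proof* The state $(P,0,0)$ has cost $\varepsilon\theta^2$, and $0\le\sigma^2\Psi\le\varepsilon\theta^2$ by (7). This gives the first assertion.

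For admissible $k'$, the second follows from minimality and (6), whose summands are nonnegative. Otherwise (5) gives $U(y,k')-U^0\ge(1-2\varepsilon)\theta^2\ge\sigma^2\beta$, and (7) applies. $\square$

### 4.2 Projections of the Chosen Face

Put $K=F\cap B_p$ and $K_0=K-y^0$. Note that $y^0\in K$. We verify the hypothesis of Lemma 3 by splitting a Brownian motion into the projections of $J$ walks in $F$ and a small remainder. Each walk is driven by the part that the preceding walks failed to follow.

**Lemma 5** *For each $i\in[2:q+1]$, a centered Gaussian vector in $W_i$ with covariance $\eta_i^2I$ lies in $2\Pi_iK_0$ with probability at least $0.98$.*

*Proof* Drop the index $i$ from $W$, $\Pi$, $\rho$ and $\eta$. We may assume $d=\dim W\ge1$. Put

$$\tau=\sigma^2\rho^2,\qquad T=J\tau/e^2,\qquad\text{so that}\quad\sqrt T/J=\eta.$$

Let $X^0$ be a standard Brownian motion in $W$. A *driver* is a process $X_s=\int_0^s\Phi\,dX^0$, $0\le s\le T$, where $\Phi$ is a progressively measurable family of operators on $W$ of norm at most one.

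*The walk of a driver.* We define a process of states $(G,Y,k')$, starting at $(F,y^0,k)$, with two update rules:

- Whenever $Y$ is on the relative boundary of $G$, replace $G$ by $F(Y)$.
- Whenever $|Y_j|=u_j(k')$, raise $k_j'$ by one.

Between updates, let $dY=\Gamma\,dX$, with $\Gamma$ belonging to the current pair $(G,k')$. Since $P$ is bounded, the number of updates is bounded. The process is therefore well defined and stays in $F$. Updates do not change its cost $U_s=U(Y_s,k')$.

Let $Q$ be the operator $\Pi\Gamma$ on $W$. Since $0\preceq Q\preceq I$, the remainder

$$X_s^+=X_s-\Pi(Y_s-y^0)=\int_0^s(I-Q)\Phi\,dX^0$$

is again a driver. Write $\varphi(s)=\mathbb E|X_s|^2$ and $\varphi^+(s)=\mathbb E|X^+_s|^2$.

*Two estimates.* As a function of $y_j$, the $j$-th term of $U(y,k')$ has a Lipschitz derivative, and its second derivative is at most $2u_j(k')^{p-2}$ almost everywhere. Also, $|\Gamma a|_{k'}^2=\langle a,Qa\rangle_k$ for $a\in W$. Itô's formula and $Q\preceq I-(I-Q)^2$ give

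$$\mathbb EU_s-U^0\le\mathbb E\int_0^s\operatorname{tr}(\Phi^*Q\Phi)\,ds'\le\varphi(s)-\varphi^+(s).\tag{8}$$

On the other hand, Lemma 4 shows that, at time $s$,

$$\operatorname{tr}\bigl(\Phi^*(I-Q)^2\Phi\bigr)\le\operatorname{tr}(I-Q)=\operatorname{tr}\bigl(\Pi(I-\Gamma)\bigr)\le(U_s-U^0)/\tau.$$

Integrating and using (8), we get

$$\varphi^+(s)\le\frac1\tau\int_0^s\varphi(s')\,ds'.\tag{9}$$

*Iteration.* For $a\in[1:J]$, let $Y^a$ be the walk of $X^{a-1}$ and put $X^a=(X^{a-1})^+$. Write $\varphi_a(s)=\mathbb E|X_s^a|^2$, so that $\varphi_0(s)=d\cdot s$. By (9),

$$\varphi_J(T)\le d\,T\,\frac{(T/\tau)^J}{J!}\le d\,Te^{-J}\le\frac T{100}.$$

Thus $|X_T^J|/J\le\eta$ with probability at least $0.99$.

The average $\bar Y=\frac1J\sum_aY_T^a$ lies in $F$. The right-hand sides of (8) telescope when summed over the $J$ walks. Convexity, (5), (7) and Lemma 4 therefore give

$$\theta^2\,\mathbb E\|\bar Y\|_p^p\le U^0+\frac{d\,T}J\le2\varepsilon\theta^2+\sigma^2\beta=\frac{\theta^2}{100}.$$

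Thus $\bar Y\in K$ with probability at least $0.99$.

Finally,

$$X_T^0/J=\Pi(\bar Y-y^0)+X_T^J/J,$$

and the left-hand side is Gaussian with covariance $\eta^2I$. With $B$ the Euclidean unit ball of $W$, the compact convex set $\Pi K_0+\eta B$ has Gaussian measure at least $0.98$. It contains $2\eta B$, since otherwise it would lie in a half-space of measure less than $0.978$. Comparing support functions gives $\eta B\subseteq\Pi K_0$. Hence $\Pi K_0+\eta B\subseteq2\Pi K_0$. $\square$

*Proof of Theorem 1* Lemmas 3 and 5 give $K+L_F=\operatorname{aff}F$. Undoing the scaling (4), we obtain the assertion for every finite $p\ge2$ with radius $O(p\log^3(2m))\,\delta_p(P)$.

This suffices for $p\le p_0:=1+\log_2(2m)$. For $p_0<p\le\infty$, we have $B_{p_0}\subseteq B_p\subseteq2B_{p_0}$, and so $\delta_{p_0}(P)\le2\delta_p(P)$. The assertion for $p$ then follows from the one for $p_0$. $\square$

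## 5 The Maximin Distance on a Lattice Polytope

We can now prove (1).

**Theorem 2** *Let $P\subset\mathbb R^m$ be a polytope with vertices in $L$, and let $2\le p\le\infty$. For every positive integer $r$,*

$$A_p(P,r)\le\hat A_p(P,r)\le c_p(m)\,\delta_p(P)/r.$$

*If $r\ge\dim P$, then also $\hat A_p(P,r)\ge\delta_p(P)/r$.*

*Proof* Let $x$ lie in a face $F$. Every face of $rF$ contains a lattice point. Theorem 1, applied to $rF$ and $rx$, gives a point of $rF\cap L$ within distance $c_p(m)\delta_p(P)$ of $rx$. Dividing by $r$ proves the upper bound.

For the lower bound, let $F$ have dimension $d$ with $1\le d\le r$, and let $v_0,\dots,v_d$ be affinely independent vertices of $F$. Then $rF$ contains the parallelepiped

$$rv_0+\sum_{j=1}^d[0,1](v_j-v_0),$$

which meets every coset of $L_F$ in $rv_0+V_F$. Each of its points is within distance $s=rA_p(F,r)$ of $rv_0+L_F$. Hence $L_F+s(B_p\cap V_F)=V_F$, and comparing volumes gives $s^d\operatorname{vol}_d(B_p\cap V_F)\ge\det L_F$. $\square$

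For the standard simplex, a face of dimension $d$ has $\det L_F=\sqrt{d+1}$, so $\delta_2$ has order $\sqrt m$. Moreover, $\frac12\le\delta_\infty\le1$, by considering an edge and by Lemma 6 below. For $r\ge m/2$, the exact values of $A_2$ and $A_\infty$ in [4] are thus of order $\delta_p/r$.

In general, the factor $c_p(m)$ cannot be replaced by a constant for any finite $p$. Take

$$P=\prod_{j=1}^m[0,j^{-1/p}],\qquad L=\prod_{j=1}^mj^{-1/p}\mathbb Z.$$

A face of dimension $d$ has $\det L_F\le(d!)^{-1/p}$, and $B_p\cap V_F$ contains a cube of side $2d^{-1/p}$. Hence $\delta_p(P)\le\frac12e^{1/p}$. The center of a grid cell shows that $rA_p(P,r)\ge\frac12(\ln m)^{1/p}$.

## 6 Approximation Considerations

When a relaxation is rounded, its objective value should not deteriorate. For linear objectives, this costs a factor of two in the distance. It also requires lattice points only in the affine hulls of nearby faces.

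**Corollary 1** *Let $2\le p\le\infty$, let $P$ be a rational polytope, and let $x\in P$ and $R\ge c_p(m)\delta_p(P)$. Suppose that every face meeting $x+2RB_p$ has a point of $L$ in its affine hull. Then*

$$x\in\operatorname{conv}\bigl(P\cap L\cap(x+2RB_p)\bigr).$$

*Proof* By separation, it suffices to find for each $c\in\mathbb R^m$ a point $z\in P\cap L\cap(x+2RB_p)$ with $c^\top z\le c^\top x$.

Let $y$ minimize $c^\top y$ over $P\cap(x+RB_p)$. Theorem 1, applied to $F(y)$ and $y$, gives $z\in F(y)\cap L$ with $\|z-y\|_p\le R$. Since $y$ is relatively interior to $F(y)$, the point

$$y+s(x-z)=sx+(1-s)\Bigl(y-\tfrac s{1-s}(z-y)\Bigr)$$

belongs to $P$ for small $s>0$. Its distance from $x$ is $\|(1-s)(y-x)-s(z-y)\|_p\le R$. The choice of $y$ now implies $c^\top(x-z)\ge0$. $\square$

Next, let $L=\mathbb Z^m$. Let $A$ be an integer matrix with $m$ columns, all of whose square subdeterminants are at most $\Delta\ge1$ in absolute value. The following estimate uses Gomory's group argument [9].

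**Lemma 6** *Every nonempty polytope $P=\{y:Ay\le b\}$ satisfies $\delta_\infty(P)\le\Delta$.*

*Proof* It suffices to show that, for each face $F$, every $a\in V_F$ is within $\ell^\infty$-distance $\Delta$ of $L_F$. Write $V_F=\ker A'$, where $A'$ consists of linearly independent rows of $A$.

Take a vertex $y$ of $\{y\in V_F:\lfloor a\rfloor\le y\le\lceil a\rceil\}$. It is integral on a set $S$ of $\dim F$ coordinates that parametrize $V_F$. The other columns of $A'$ form a nonsingular matrix $A''$. Put $D=|\det A''|\le\Delta$, with $D=1$ if $A'$ has no rows.

The vectors of $V_F$ that are integral on $S$ form a lattice containing $y$. It is generated by the vectors whose restrictions to $S$ are the unit vectors, and by Cramer's rule these have $\ell^\infty$-norm at most $\Delta/D$. Its sublattice $L_F$ has index at most $D$, being the kernel of the map that sends $v$ to $A'_Sv_S$ modulo the lattice generated by the columns of $A''$.

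In a finite abelian group of order at most $D$, every element is a sum of at most $D-1$ members of any generating set, with repetitions allowed. So $y$ is within distance $(D-1)\Delta/D\le\Delta-1$ of $L_F$. Since $\|a-y\|_\infty\le1$, the claim follows. $\square$

**Theorem 3** *Let $Q=\{y\in\mathbb R^m:Ay\le b\}$ with $A$ as above, let $x\in Q$, and put $R=c_\infty(m)\Delta=O(\Delta\log^4(2m))$. Then at least one of the following holds:*

*(a) $x$ is a convex combination of integer points of $Q$ within $\ell^\infty$-distance $2R$ of $x$;*

*(b) some face of $Q$ within $\ell^\infty$-distance $2R$ of $x$ has no integer point in its affine hull.*

*In particular, (a) holds for every $x\in Q$ if $Q$ is integral.*

*Proof* Let $P=Q\cap(x+3RB_\infty)$. Appending signed unit rows to $A$ preserves the bound $\Delta$, so $\delta_\infty(P)\le\Delta$ by Lemma 6. A face of $P$ that meets $x+2RB_\infty$ contains an interior point of the box. It therefore has the same affine hull as a face of $Q$ containing it. If (b) fails, Corollary 1 gives (a). $\square$

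The bound $m\Delta$ of [6] assumes only that $Q$ contains an integer point, and its refinement in [5] is still linear in $m$. Theorem 3 reduces this factor to a power of $\log m$ whenever (b) is excluded. It does not settle the conjecture of Paat, Weismantel and Weltge [16] on dimension-free proximity for general polyhedra; see [1] for recent work on that problem.

Finally, consider grid search. For a differentiable function $f$ on $\mathbb R^m$, let $f^*$ and $f_r^*$ be its minima over $P$ and $P_r$. Rounding within a face removes the first-order term of the error, an idea used on the simplex by de Klerk, Laurent, Sun and Vera [8].

**Corollary 2** *Let $P$ be a polytope with vertices in $L$, let $2\le p\le\infty$, and let $\frac1p+\frac1{p'}=1$. If $\|\nabla f(x)-\nabla f(y)\|_{p'}\le M\|x-y\|_p$ on $P$, then*

$$f_r^*-f^*\le c_p(m)^2\,\frac{M\delta_p(P)^2}{2r^2}.$$

*For $p=2$, $M>0$ and each $r\ge\dim P$, some convex quadratic function satisfying this hypothesis has $f_r^*-f^*\ge M\delta_2(P)^2/(2r^2)$.*

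*Proof* Let $x$ minimize $f$ over $P$. Then $\nabla f(x)$ is orthogonal to $V_{F(x)}$, so $f(z)-f(x)\le\frac M2\|z-x\|_p^2$ for all $z\in F(x)$. Theorem 2 gives the upper bound.

For the lower bound, Theorem 2 provides a face $F$ and a point $x\in F$ at Euclidean distance at least $\delta_2(P)/r$ from $F_r$. Choose an affine function $g$ that is nonnegative on $P$ and vanishes there exactly on $F$. Put $f(y)=\frac M2\|y-x\|_2^2+\lambda g(y)$. Then $f^*=0$, and for large $\lambda$ the grid minimum is attained on $F$. $\square$

Two limitations should be noted. The proof gives no efficient rounding algorithm, since it minimizes over all faces and maximizes over chains of sublattices. It also needs $p\ge2$, so that the Euclidean norms increase with the levels. We do not know whether the upper bound in (1) holds with a polylogarithmic factor for $1\le p<2$.

## References

1. Aliev, I., G. Averkov, W. Jones, and T. Oertel: Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579 (2026).
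2. Aspnes, J., Y. Azar, A. Fiat, S. Plotkin, and O. Waarts: On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* **44**, 486–504 (1997).
3. Bansal, N., and V. Nagarajan: Approximation-friendly discrepancy rounding. In: *Proc. IPCO* (2016).
4. Bomze, I.M., S. Gollowitzer, and E.A. Yıldırım: Rounding on the standard simplex: regular grids for global optimization. *J. Global Optim.* **59**, 243–258 (2014).
5. Celaya, M., S. Kuhlmann, J. Paat, and R. Weismantel: Proximity and flatness bounds for linear integer optimization. *Math. Oper. Res.* **49** (2024).
6. Cook, W., A.M.H. Gerards, A. Schrijver, and É. Tardos: Sensitivity theorems in integer linear programming. *Math. Programming* **34**, 251–264 (1986).
7. Dadush, D., A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann: Balancing vectors in any norm. In: *Proc. FOCS* (2018).
8. de Klerk, E., M. Laurent, Z. Sun, and J.C. Vera: On the convergence rate of grid search for polynomial optimization over the simplex. *Optim. Lett.* **11**, 597–608 (2017).
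9. Gomory, R.E.: On the relation between integer and noninteger solutions to linear programs. *Proc. Natl. Acad. Sci. USA* **53**, 260–265 (1965).
10. Grayson, D.R.: Reduction theory using semistability. *Comment. Math. Helv.* **59**, 600–634 (1984).
11. Kannan, R., and L. Lovász: Covering minima and lattice-point-free convex bodies. *Ann. of Math.* **128**, 577–602 (1988).
12. Letwin, B., V. Reis, and T. Rothvoss: Strongly log-concave measures and lattices. arXiv:2610.29238 (2026).
13. Lovász, L., J. Spencer, and K. Vesztergombi: Discrepancy of set-systems and matrices. *European J. Combin.* **7**, 151–160 (1986).
14. Lovett, S., and R. Meka: Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582 (2015).
15. Matoušek, J.: The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.* **141**, 451–460 (2013).
16. Paat, J., R. Weismantel, and S. Weltge: Distances between optimal solutions of mixed-integer programs. *Math. Programming* **179**, 455–468 (2020).
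17. Regev, O., and N. Stephens-Davidowitz: A reverse Minkowski theorem. *Ann. of Math.* **199**, 1–49 (2024).
18. Reis, V., and T. Rothvoss: The subspace flatness conjecture and faster integer programming. In: *Proc. FOCS* (2023).
19. Wang, J., and F. Xue: The flatness and subspace flatness conjectures. arXiv:2612.28987 (2026).
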